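# CONVERGENCE RATES FOR THE DIRICHLET CONTROL APPROXIMATION OF AN INVERSE CAUCHY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear finite element scheme of Chang, Gong, Sun and Yan for the regularized Dirichlet control formulation of an elliptic Cauchy problem. Their theorem gives convergence, without a rate, for each fixed Tikhonov parameter $\epsilon$. We consider symmetric Lipschitz coefficients, quasi-uniform meshes, unconstrained controls and $0<\epsilon\le1$. On Lipschitz polygons and polyhedra we show that the control problem is well posed even when its state equation is not, and that the $\epsilon$-weighted discretization error tends to zero uniformly in $\epsilon$. If the Dirichlet datum is in $H^1$, the error decays algebraically for each fixed $\epsilon$.

For such data, the Laplacian on a polygon and $\epsilon\le1/2$, the order is explicit. Let $s_*$ be the least of the numbers $\pi/(2\omega)$ at junctions of the controlled and observed boundaries and $\pi/\omega-1/2$ at corners inside the controlled boundary, where $\omega$ is the interior angle. If $s_*<1$, the order is $s_*$, with a matching lower bound for generic data. Otherwise every order below one is attained. If moreover the Cauchy problem has a solution with $H^1$ trace, every order below $\min\{1,s_*\}$ holds with a constant independent of $\epsilon$.

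*2020 Mathematics Subject Classification.* Primary: 65N21, 65N15; Secondary: 49J20, 65N30.

*Key words and phrases.* Cauchy problem, Dirichlet boundary control, very weak solution, Tikhonov regularization, corner singularity, finite element method.

## 1. Introduction

In the Cauchy problem for an elliptic equation, a solution and its flux are measured on one part of the boundary, and the solution is sought on the remaining part. Corrosion detection and electrocardiography lead to problems of this type. They are severely ill-posed [1], so a computation involves both a regularization parameter and a mesh size, and one needs to know how the error depends on the two.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected Lipschitz polygon or polyhedron, not necessarily convex. Its boundary is $\Gamma=\Gamma_1\cup\Gamma_2$, where $\Gamma_1,\Gamma_2$ are the closures of disjoint, nonempty, relatively open polygonal sets with Lipschitz relative boundaries. Let
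$$Ay=-\operatorname{div}(\mathbf a\nabla y)+a_0y,$$
where $\mathbf a$ is symmetric, Lipschitz and uniformly positive definite, and $0\le a_0\in L^\infty(\Omega)$. We write $\partial_n$ for the conormal derivative. Given $f\in L^2(\Omega)$ and $g_D,g_N\in L^2(\Gamma_1)$, the model problem is
$$Ay=f\ \text{ in }\Omega,\qquad y=g_D,\quad \partial_ny=g_N\ \text{ on }\Gamma_1. \tag{1}$$

Control formulations of (1) were developed in [11, 8, 10]. Chang, Gong, Sun and Yan [9] proposed one that needs a single state equation and only $L^2$ data:
$$\begin{gathered}\min\ \tfrac12\|y-g_D\|_{0,\Gamma_1}^2+\tfrac\epsilon2\|u\|_{0,\Gamma_2}^2\\ \text{subject to}\quad Ay=f\text{ in }\Omega,\quad\partial_ny=g_N\text{ on }\Gamma_1,\quad y=u\text{ on }\Gamma_2.\end{gathered} \tag{2}$$
The state is a very weak solution, as in [4]. Let $(y^\epsilon,u^\epsilon)$ be the minimizer, let $(y_h^\epsilon,u_h^\epsilon)$ be its linear finite element approximation, and put
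$$e(\epsilon,h)=\|y^\epsilon-y^\epsilon_h\|_{0,\Gamma_1}+\sqrt\epsilon\,\|u^\epsilon-u_h^\epsilon\|_{0,\Gamma_2}+\sqrt\epsilon\,\|y^\epsilon-y^\epsilon_h\|_{1/2,\Omega}. \tag{3}$$
The main result [9, Theorem 3.5] states that $e(\epsilon,h)\to0$ as $h\to0$ for fixed $\epsilon$. Its proof uses $H^2$ regularity of the mixed boundary value problem, which can fail even on convex domains.

Rates are known for related problems. When the Dirichlet control acts on the whole boundary and the state is observed in $\Omega$, see [7, 2, 18]. On a polygon with largest angle $\omega$, every order below $\min\{1,\pi/\omega-1/2\}$ is then attained [2]. For (1), the closest work is that of Bourgeois and Chesnel [5] on mixed quasi-reversibility. At a junction of angle $\omega\geq\pi/2$ they obtain $H^s$ regularity for $s<1+\pi/(2\omega)$, with a bound $O(\epsilon^{-1/2})$ for compatible data, and they deduce finite element estimates. A Lavrentiev discretization is analyzed in [3]. The methods of [6, 16] use conditional stability to bound the interior distance to the exact solution, which is a different quantity from (3). We know of no convergence rate for the scheme of [9].

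In this paper we leave that scheme unchanged. We take $0<\epsilon\le1$, quasi-uniform meshes and, as in the computations of [9], unconstrained controls. Our results are the following.

* Problem (2), posed over pairs $(y,u)$, is well posed with no regularity assumption on the mixed problem, and $\sup_\epsilon e(\epsilon,h)\to0$. If $g_D\in H^1(\Gamma_1)$, then $e(\epsilon,h)=O(h^s)$ for some $s=s(\epsilon)>0$ (Theorems 2.3 and 3.5).

* Let $d=2$, $A=-\Delta$, $\epsilon\le1/2$ and $g_D\in H^1(\Gamma_1)$. Call the points of $\Gamma_1\cap\Gamma_2$ *junctions*, and the corners of $\Omega$ in $\Gamma_2\setminus\Gamma_1$ *control corners*. With $\omega$ the interior angle, set
$$s_*=\min\Big\{\min_{\text{junctions}}\frac{\pi}{2\omega},\ \min_{\text{control corners}}\Big(\frac\pi\omega-\frac12\Big)\Big\}. \tag{4}$$
Then $e(\epsilon,h)=O(h^s)$ whenever $s\le s_*$ and $s<1$, with explicit dependence on $\epsilon$ (Theorem 3.6). If $s_*<1$, the order $s_*$ is exact for generic data (Theorem 5.1).

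* If in addition (1) has a solution with trace in $H^1(\Gamma)$, then $e(\epsilon,h)\le Ch^s$ for every $s<\min\{1,s_*\}$, with $C$ independent of $\epsilon$ (Theorem 4.1).

The exponent at a junction is not the one suggested by the state equation. The mixed problem has the singularity $r^{\pi/(2\omega)}$. By analogy with [2], one would expect the order $\pi/(2\omega)-1/2$, and no convergence for $\omega\ge\pi$. In the optimality system, however, the coupling of state and adjoint replaces this singularity by a milder, oscillating one, and half an order is gained.

We take from [5] the idea of following $\epsilon$ through Kondrat'ev's corner analysis. A three-lines argument then reduces the loss in our regularity estimate to an arbitrarily small power of $\epsilon$. The finite element analysis adapts the distance weights of [18] and the superapproximation technique of [17]. Unlike [9], we assume that $\mathbf a$ is symmetric. For constrained controls we prove only convergence, under an additional hypothesis (Proposition 3.7).

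Section 2 reformulates (2) and studies its regularity. Section 3 contains the finite element estimates, and Section 4 applies them to the Cauchy problem with noisy data. Lower bounds and examples are given in Section 5.

**Notation.** We write $\|\cdot\|_{s,D}$ for the norm of $H^s(D)$, $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and $(\cdot,\cdot)_D$ for that of $L^2(D)$. The nontangential maximal function of $z$ is $(z)^*$. Let
$$a(y,w)=(\mathbf a\nabla y,\nabla w)+(a_0y,w),\qquad b(y,w)=a(y,w)+(y,w)_{\Gamma_2}.$$
The form $b$ is coercive on $H^1(\Omega)$. Put $m=1$, $g=g_D$ on $\Gamma_1$, and $m=\epsilon$, $g=0$ on $\Gamma_2$. Let $(t,t')_\epsilon=(mt,t')_\Gamma$, with norm $\|\cdot\|_\epsilon$. The cost in (2) is then $\frac12\|y-g\|_\epsilon^2$. Unless stated otherwise, constants do not depend on $h$, $\epsilon$ or the data.

## 2. Reformulation of the control problem

### 2.1. States and the optimality system

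Let
$$W=\{w\in H^1(\Omega):Aw\in L^2(\Omega),\ w|_\Gamma\in H^1(\Gamma)\},\qquad \|w\|_W=\|Aw\|_{0,\Omega}+\|w\|_{1,\Gamma}.$$
Let $Sv$ be the weak solution of $Az=0$, $z|_\Gamma=v$, and put $\Lambda v=\partial_nSv$. With $\Omega_R=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<R\}$, define
$$\|z\|_*=\|z\|_{1/2,\Omega}+\sup_{R>0}R^{-1/2}\|z\|_{0,\Omega_R}.$$
Interpolation and the multiplicative trace inequality, applied also to translates of the boundary charts, give
$$\|z\|_*+\|z\|_{0,\Gamma}\le C\|z\|_{0,\Omega}^{1/2}\|z\|_{1,\Omega}^{1/2}. \tag{5}$$
The first lemma collects known facts.

**Lemma 2.1.**

(i) *Let $w\in H^1(\Omega)$ and $Aw\in L^2(\Omega)$. Then $w\in W$ if and only if $\partial_nw\in L^2(\Gamma)$, and $\|w\|_W\simeq\|Aw\|_{0,\Omega}+\|w\|_{1,\Omega}+\|\partial_nw\|_{0,\Gamma}$.*

(ii) *$S$ extends to an injective operator on $L^2(\Gamma)$, and $\|Sv\|_*\le C\|v\|_{0,\Gamma}$.*

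(iii) *$\|w\|_{3/2,\Omega}\le C\|w\|_W$ for $w\in W$.*

(iv) *For $q$ near $2$, $\|(\nabla S\phi)^*\|_{L^q(\Gamma)}+\|\Lambda\phi\|_{L^q(\Gamma)}\le C\|\phi\|_{W^{1,q}(\Gamma)}$.*

*Proof.* Part (i) is Nečas' theorem [15, Theorem 4.24]. Let $A_0,S_0$ correspond to $a_0=0$. After a dilation, $\mathbf a$ can be extended periodically, so [12, Theorem 2.1] gives
$$\|(S_0v)^*\|_{0,\Gamma}+\|S_0v\|_{1/2,\Omega}\le C\|v\|_{0,\Gamma},\qquad \|(\nabla S_0\phi)^*\|_{0,\Gamma}\le C\|\phi\|_{1,\Gamma}.$$
Since $\|Sv-S_0v\|_{1,\Omega}\le C\|S_0v\|_{0,\Omega}$, the bound in (ii) follows. For smooth $w$ vanishing on $\Gamma$ we have $(Sv,Aw)=-(v,\partial_nw)_\Gamma$. Such conormal derivatives are dense in $L^2(\Gamma)$, so $S$ is injective.

For (iii), subtract an $H^2$ solution in a ball containing $\overline\Omega$ to reduce to $A_0w=0$. Let $w_t$ be a difference quotient of $w$ in an inward direction of a boundary chart, multiplied by a cutoff for that chart. Then $|w_t|\le C(\nabla w)^*$ on $\Gamma$. Also $\|A_0w_t\|_{-1,\Omega}\le C\|w\|_{1,\Omega}$, because $\mathbf a$ is Lipschitz. Hence $\|w_t\|_{1/2,\Omega}\le C\|w\|_W$. The inward directions span $\mathbb R^d$, so letting $t\to0$ and using interior $H^2$ regularity proves (iii).

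For $S_0$ and $d=3$, part (iv) is [13, Theorem 1.6]. For $d=2$, apply that theorem on $\Omega\times(0,1)$. The data on the two bases are controlled by the energy estimate if $q\le2$, and by (iii) if $q>2$. Finally, solve $A_0z=-a_0S\phi\in L^6$ in a ball. Then $z\in W^{2,6}\subset C^1$ and $S\phi=z+S_0(\phi-z|_\Gamma)$. $\square$

By (i), for $F\in L^2(\Omega)$ and $\psi\in L^2(\Gamma)$ the solution of
$$b(w,z)=(F,z)+(\psi,z)_\Gamma\qquad\forall z\in H^1(\Omega) \tag{6}$$
satisfies $\|w\|_W\le C(\|F\|_{0,\Omega}+\|\psi\|_{0,\Gamma})$. Green's formula and density give
$$(Sv,Aw)+(v,\partial_nw)_\Gamma=(v,\Lambda(w|_\Gamma))_\Gamma\qquad\forall v\in L^2(\Gamma),\ w\in W. \tag{7}$$

Let $X=\{\phi\in H^1(\Gamma):\phi=0\text{ on }\Gamma_2\}$. For $\phi\in X$ we have $c\|S\phi\|_{1,\Omega}^2\le(\Lambda\phi,\phi)_\Gamma$, and so $\|S\phi\|_{1,\Omega}\le C\|\Lambda\phi\|_{0,\Gamma}$. By (i),
$$\|\Lambda\phi\|_{0,\Gamma}\simeq\|\phi\|_{1,\Gamma}\qquad\forall\phi\in X. \tag{8}$$
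Thus $\Lambda X$ is closed in $L^2(\Gamma)$. We denote its orthogonal complement by $M$.

A pair $(y,t)\in L^2(\Omega)\times L^2(\Gamma)$ is called a *state* if
$$(y,Aw)+(t,\partial_nw)_\Gamma=(f,w)+(g_N,w)_{\Gamma_1}\qquad\forall w\in W\text{ with }w|_{\Gamma_2}=0.$$
Its control is $u=t|_{\Gamma_2}$. Every weak solution of the state equation, together with its trace, is a state.

Fix any $y_0\in W$ with $Ay_0=f$ and $\partial_ny_0=g_N$ on $\Gamma_1$. The *standard choice* is the solution of (6) with $F=f$ and $\psi=g_N1_{\Gamma_1}$. Testing first with $w\in W\cap H_0^1(\Omega)$ and then with $w\in SX$, we see from (7) that the states are exactly
$$y=y_0+Sv,\qquad t=y_0|_\Gamma+v,\qquad v\in M.$$
Since $S$ is injective, $y$ determines $t$. We therefore write $y|_\Gamma$ for $t$, and understand (2) as a minimization over all states.

**Lemma 2.2.** *Let $v\in M$.*

(i) *Let $0<R\le1$, and let $\chi$ be smooth, vanish within distance $R$ of $\Gamma_2$, and satisfy $|\nabla^j\chi|\le CR^{-j}$ for $j\le2$. Then $\chi Sv$ lies in $W$, has trace $\chi v$, and satisfies $\|\chi Sv\|_W\le CR^{-3}\|v\|_{0,\Gamma}$. Moreover $\partial_nSv=0$ on $\Gamma\setminus\Gamma_2$.*

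(ii) *If $v=0$ on $\Gamma_1$, then $v=0$. Also, $M|_{\Gamma_1}$ is dense in $L^2(\Gamma_1)$.*

*Proof.* For $w\in W$, apply (7) to $\chi w$. This gives
$$(\chi Sv,Aw)+(\chi v,\partial_nw)_\Gamma=\big(Sv,\,2\mathbf a\nabla\chi\cdot\nabla w+w\operatorname{div}(\mathbf a\nabla\chi)\big)-(v,w\partial_n\chi)_\Gamma .$$
The right side equals $b(z,w)$ for some $z$ with $\|z\|_{1,\Omega}\le CR^{-2}\|v\|_{0,\Gamma}$. Letting $w$ run through the solutions of (6), we get $z=\chi Sv$ and $z|_\Gamma=\chi v$.

Thus $Sv$ is in $H^1$ away from $\Gamma_2$, and (7) shows that it satisfies the homogeneous Neumann condition there. Now apply Lemma 2.1(i) to $\chi Sv$, using the $H^1$ bound for a slightly larger cutoff. This proves (i).

If $v=0$ on $\Gamma_1$, then $Sv$ has zero Cauchy data on an open part of $\Gamma_1$. Unique continuation [1] gives $Sv=0$, so $v=0$. If $\psi\perp M|_{\Gamma_1}$, then $\psi1_{\Gamma_1}=\Lambda\phi$ with $\phi\in X$. Then $S\phi$ has zero Cauchy data on $\Gamma_2$, so $\psi=0$. $\square$

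Put $G=g-y_0|_\Gamma$.

**Theorem 2.3.** *Problem (2) has a unique solution $y^\epsilon=y_0+Sv^\epsilon$. There is a unique $\phi^\epsilon\in X$ such that $p^\epsilon=S\phi^\epsilon\in W$ satisfies*
$$\partial_np^\epsilon=m(v^\epsilon-G)=m(y^\epsilon-g)\quad\text{on }\Gamma. \tag{9}$$
*It is the solution of the coercive problem*
$$(m^{-1}\Lambda\phi^\epsilon,\Lambda\psi)_\Gamma=-(G,\Lambda\psi)_\Gamma\qquad\forall\psi\in X. \tag{10}$$

*Proof.* The cost is $\frac12\|v-G\|_\epsilon^2$, so $v^\epsilon$ is the $(\cdot,\cdot)_\epsilon$-orthogonal projection of $G$ onto $M$. Hence $m(v^\epsilon-G)\in M^\perp=\Lambda X$, which is (9). Equation (10) says that $v^\epsilon\in M$. It is coercive by (8). $\square$

**Remark 1.** The optimality condition in [9] requires an $L^2$ flux for the mixed problem with arbitrary $L^2$ Neumann data, that is,
$$\text{for each }\psi\in L^2(\Gamma_1)\text{ there is }\phi\in X\text{ with }\Lambda\phi=\psi\text{ on }\Gamma_1. \tag{11}$$
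Such a $\phi$ is unique, and it depends continuously on $\psi$ by the open mapping theorem. Under (11), $M$ is therefore the graph of a bounded operator $L^2(\Gamma_2)\to L^2(\Gamma_1)$. Each control then has exactly one state, and our problem is that of [9]. We use (11) only in Proposition 3.7.

### 2.2. Regularity of the optimal solution

In this subsection $g_D\in H^1(\Gamma_1)$, and we write $v,p,\phi$ for $v^\epsilon,p^\epsilon,\phi^\epsilon$. Let $\Sigma$ be the union of the relative boundaries of the flat pieces of $\Gamma_1$ and $\Gamma_2$, and let $\Sigma_R$ be its $R$-neighborhood. Let $\eta_R$ be a standard smooth cutoff, equal to $0$ on $\Sigma_R$ and to $1$ outside $\Sigma_{2R}$.

**Lemma 2.4.** *For fixed $\epsilon$ there are $q>2$ and $\nu\ge1$ such that $v,(\nabla p)^*\in L^q(\Gamma)$ and*
$$\|p\|_{2,\Omega\setminus\Sigma_R}+\|\eta_Rv\|_{1/2,\Gamma}\le CR^{-\nu},\qquad0<R\le1.$$
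*Here $C$ depends on $\epsilon$ and the data.*

*Proof.* Let $X_q=\{\phi\in W^{1,q}(\Gamma):\phi|_{\Gamma_2}=0\}$. An extension operator from the Lipschitz set $\Gamma_2$ yields a common projection of $W^{1,q}(\Gamma)$ onto $X_q$. Hence the spaces $X_q$ and their duals form complex interpolation scales.

By Lemma 2.1(iv), the form in (10) defines a bounded operator $X_q\to X_{q'}^*$ for $q$ near $2$. It is invertible for $q=2$. By Shneiberg's theorem [20], invertibility is an open condition on such scales. Since $G\in L^q(\Gamma)$ for all finite $q$, we obtain $\phi\in X_q$ for some $q>2$. Lemma 2.1(iv) and (9) give the first assertion.

By Lemma 2.2, $v$ and $\partial_np=v-G$ have $H^1$ norms $O(R^{-3})$ on $\Gamma_1\setminus\Sigma_{R/4}$. Also $p=0$ on $\Gamma_2$. The local $H^2$ estimates in balls and half-balls of radius $cR$ bound $\|p\|_{2,\Omega\setminus\Sigma_{R/2}}$ by a fixed power of $R^{-1}$. On $\Gamma_2$, apply the trace theorem to $v=G+\epsilon^{-1}\partial_np$. $\square$

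For the Laplacian on a polygon we can be precise. Define
$$D_\epsilon=\|y_0\|_W+\epsilon^{-1/2}\|g_D-y_0\|_{1,\Gamma_1}.$$
Both $\|v\|_\epsilon$ and $\|v-G\|_\epsilon$ are at most $\|G\|_\epsilon\le\sqrt\epsilon D_\epsilon$. By (8) and (9),
$$\|v\|_{0,\Gamma}+\epsilon^{-1/2}\|p\|_W\le CD_\epsilon. \tag{12}$$
Junctions and control corners will be called *critical points*. At such a point we use polar coordinates with $0<\theta<\omega$, and write $\mathcal A_R=\{R<r<2R\}$.

**Theorem 2.5.** *Let $d=2$, $A=-\Delta$, $\epsilon\le1/2$, $0<s\le s_*$, $s<1$ and $\kappa>0$. There is $R_1>0$, depending only on the geometry, with the following property. At each critical point there are a constant $c_0$ and a linear function $\ell$ such that, for $R\le R_1$,*
$$\|v-c_0\|_{0,\Gamma\cap\mathcal A_R}+R\|\partial_rv\|_{0,\Gamma\cap\mathcal A_R}\le C\epsilon^{-\kappa}D_\epsilon R^s, \tag{13}$$
$$R^{-1/2}\|\nabla(p-\ell)\|_{0,\Omega\cap\mathcal A_R}+R^{1/2}\|\nabla^2p\|_{0,\Omega\cap\mathcal A_R}\le C\epsilon^{1/2-\kappa}D_\epsilon R^s. \tag{14}$$
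*Outside any fixed discs about the critical points, the $H^1$ norm of $v$ is at most $C\epsilon^{-\kappa}D_\epsilon$.*

*Proof.* **Step 1: points other than junctions.** On $\Gamma_1$, away from the junctions, use Lemma 2.2.

On a compact part of an open side of $\Gamma_2$, odd reflection and (12) bound every Sobolev norm of $\epsilon^{-1}\partial_np=v-G$ by $C\epsilon^{-1/2}D_\epsilon$. Its $L^2$ norm is at most $CD_\epsilon$. Interpolation gives the $H^1$ bound $C\epsilon^{-\kappa}D_\epsilon$.

Near a control corner, separation of variables gives
$$p=\sum_{j\ge1}b_jr^{j\pi/\omega}\sin(j\pi\theta/\omega). \tag{15}$$
Together with (12), this yields (14) with $\ell=0$. On either side of the corner, $v-G=r^{-1}\Phi(r^{\pi/\omega})$ with $\Phi$ smooth and $\Phi(0)=0$. Every $C^j$ norm of $\Phi$ is at most $C_j\epsilon^{-1/2}D_\epsilon$, and a change of variables gives $\|\Phi\|_{L^2}\le CD_\epsilon$. Hence $\|\Phi\|_{C^1}\le C\epsilon^{-\kappa}D_\epsilon$. This gives (13) with $c_0=G(0)$.

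**Step 2: the transformed system at a junction.** Let $\Omega$ coincide with a sector for $r<R_0$, with sides $\gamma_1=\{\theta=0\}\subset\Gamma_1$ and $\gamma_2=\{\theta=\omega\}\subset\Gamma_2$. Subscripts $1,2$ denote restrictions to these sides. Put $\lambda=\pi/(2\omega)$, $\lambda_j=(2j+1)\lambda$, and
$$c_0=\frac{G_1(0)+\epsilon G_2(0)\cos\omega}{1+\epsilon\cos\omega},\qquad \ell=\epsilon\,(G_2(0)-c_0)\,r\sin(\omega-\theta).$$
Then $\partial_n\ell=m(c_0-G_i(0))$ on $\gamma_i$. Moreover $|c_0|\le CD_\epsilon$ and $|\nabla\ell|\le C\epsilon D_\epsilon$.

For the rest of the proof, replace $v,p,G_i$ by $v-c_0$, $p-\ell$, $G_i-G_i(0)$. Constants belong to $M$. Thus (9), (12) and the condition $p|_{\gamma_2}=0$ persist in the sector, and now $G_i(0)=0$.

Let $\chi(r)$ be a smooth cutoff, equal to $1$ for $r\le R_0/2$ and to $0$ for $r\ge3R_0/4$. Define
$$\hat z(\zeta)=\int_0^\infty\chi z\,r^{-\zeta-1/2}\,dr,\qquad \xi=\operatorname{Im}\zeta,\qquad \mu=\zeta-\tfrac12,\qquad c_\pm=\cos\big(\omega(\zeta\pm\tfrac12)\big).$$
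For $z\in L^2$, the transform is holomorphic in $\operatorname{Re}\zeta<0$. Put $[F]_\sigma^2=\int(1+\xi^2)|F(\sigma+i\xi)|^2d\xi$. By Plancherel's theorem, $[\hat z]_\sigma$ is equivalent to $|\chi z|_\sigma$, where
$$|z|_\sigma=\|r^{-\sigma}z\|_{L^2(dr)}+\|r^{1-\sigma}z'\|_{L^2(dr)}.$$

For $\operatorname{Re}\zeta<-2$, consider the test functions
$$w=\chi r^{-\mu}\,\frac{\sin(\mu(\omega-\theta))}{\mu},\qquad \tilde w=\chi r^{-\mu-1}\cos((\mu+1)\theta).$$
Insert $w$ in (7), and apply Green's formula to $p$ and $\tilde w$. With $k=\partial_np$, we obtain
$$c_-\hat v_1-\hat v_2=F_1:=\int_\Omega Sv\,\Delta w,\qquad \hat k_1+c_+\hat k_2=F_2:=-\int_\Omega p\,\Delta\tilde w. \tag{16}$$
The integrands are supported in $R_0/2\le r\le3R_0/4$, so $F_1$ and $F_2$ are entire. In each vertical strip, and for every $j$,
$$|F_1|+\epsilon^{-1/2}|F_2|\le C_j(1+|\xi|)^{-j}e^{\omega|\xi|}D_\epsilon. \tag{17}$$
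To see this for $F_1$, split the integral at $\theta=\omega/2$. For $\theta\ge\omega/2$, the angular factor is $O(e^{\omega|\xi|/2})$. For $\theta\le\omega/2$, even reflection bounds all derivatives of $Sv$ by $C_jD_\epsilon$, and we integrate by parts repeatedly in $r$. For $F_2$, exchange the two halves and use odd reflection of $p$.

By (9), $v_1=k_1+G_1$ and $k_2=\epsilon(v_2-G_2)$. Set $V=(v_2,\epsilon^{-1/2}k_1)$ and $\Theta=1+\epsilon c_-c_+$. Solving (16) gives $\hat V=V^G+V^F$, where
$$\begin{aligned}\Theta V^G&=\big(c_-\hat G_1+\epsilon c_-c_+\hat G_2,\ \ \sqrt\epsilon\,(c_+\hat G_2-c_-c_+\hat G_1)\big),\\ \Theta V^F&=\big(c_-F_2-F_1,\ \ \epsilon^{-1/2}F_2+\sqrt\epsilon\,c_+F_1\big).\end{aligned} \tag{18}$$

**Step 3: estimates on vertical lines.** Define $\tau>0$ by $\cosh(2\omega\tau)=2/\epsilon+\cos\omega$. Since $\epsilon\le1/2$, we have $\tau\ge c$ and $e^{\omega\tau}\simeq\epsilon^{-1/2}$. The determinant factors as
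$$\Theta=\epsilon\cos(\omega(\zeta+i\tau))\cos(\omega(\zeta-i\tau)).$$
Its zeros $\lambda_j\pm i\tau$, $j\in\mathbb Z$, are simple and uniformly separated. At any fixed distance from them, $|\Theta|\ge c(1+\epsilon e^{2\omega|\xi|})$. There, in each vertical strip,
$$|V^G|\le C(\epsilon^{-1/2}|\hat G_1|+|\hat G_2|),\qquad |V^F|\le C_j\epsilon^{-1}(1+|\xi|)^{-j}D_\epsilon. \tag{19}$$
By Hardy's inequality, $\hat G_i$ is holomorphic for $\operatorname{Re}\zeta<1$, and
$$\epsilon^{-1/2}[\hat G_1]_t+[\hat G_2]_t\le CD_\epsilon,\qquad0\le t\le1.$$
In particular, on the imaginary axis the $L^2$ norm of $V^F=\hat V-V^G$ is at most $CD_\epsilon$, by (12).

We now remove most of the factor $\epsilon^{-1}$ in (19). Let $N>1$ be a large even multiple of $\lambda$, and let
$$\mathcal B(\zeta)=\prod_{\zeta'}\frac{\zeta-\zeta'}{\zeta+\overline{\zeta'}},$$
where $\zeta'$ runs over the zeros of $\Theta$ with $0<\operatorname{Re}\zeta'<N$. In the strip $0\le\operatorname{Re}\zeta\le N$ we have $|\mathcal B|\le1$. At any fixed distance from the zeros we also have $|\mathcal B|\ge c_N$, uniformly in $\epsilon$.

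The function $\mathcal BV^F$ is holomorphic in this strip. By the maximum principle, it satisfies the second bound in (19) throughout the strip. The three-lines theorem for $L^2$ norms, applied between $\operatorname{Re}\zeta=0$ and $\operatorname{Re}\zeta=N$, gives
$$\|\mathcal BV^F(t+i\,\cdot)\|_{L^2(\mathbb R)}\le C\epsilon^{-1/N}D_\epsilon,\qquad0\le t\le1.$$
Use this for $|\xi|\le\epsilon^{-1/N}$, and use (19) with $j\ge N+2$ for larger $|\xi|$. We obtain
$$[\mathcal BV^F]_t\le C\epsilon^{-2/N}D_\epsilon,\qquad0\le t\le1. \tag{20}$$

**Step 4: expansion on the boundary.** Choose $\sigma\in(s,1)$ so that $\sigma+1/2$ is none of the $\lambda_j$. If $\lambda<1$, require also $\lambda<\sigma<3\lambda$. By Step 3, the meromorphic continuation of $\hat V$ satisfies $[\hat V]_\sigma\le C\epsilon^{-2/N}D_\epsilon$.

Move the line of Mellin inversion from $\operatorname{Re}\zeta=-\lambda/2$ to $\operatorname{Re}\zeta=\sigma$. This is permitted because $\hat V=O(1/|\xi|)$ between these lines. If $\lambda\ge1$, no pole is crossed. If $\lambda<1$, the only possible poles are $\lambda\pm i\tau$. Their residues are $O(\epsilon^{-2/N}D_\epsilon)$, as one sees by averaging Cauchy's formula over a small annulus and using (19) and (20).

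For $\mu_0=\lambda-\frac12+i\tau$, let
$$y_{\rm s}=r^{\mu_0}\frac{\cos\mu_0\theta}{\cos\mu_0\omega},\qquad p_{\rm s}=-\epsilon r^{\mu_0+1}\frac{\sin((\mu_0+1)(\omega-\theta))}{\mu_0+1}.$$
Both functions are harmonic, and $p_{\rm s}=0$ on $\gamma_2$. Since $\Theta(\lambda+i\tau)=0$, we have $\partial_np_{\rm s}=my_{\rm s}$ on both sides. For $j\le2$,
$$|\nabla^jy_{\rm s}|+\epsilon^{-1/2}r^{-1}|\nabla^jp_{\rm s}|\le C\tau^2r^{\lambda-1/2-j}. \tag{21}$$

Put $\alpha=-2\operatorname{Res}_{\lambda+i\tau}\hat v_2$ if $\lambda<1$, and $\alpha=0$ otherwise. By (16), the residue of $\hat k_1$ is that of $\hat v_2$ divided by $c_-$. Therefore $\tilde v=v-\operatorname{Re}(\alpha y_{\rm s})$ and $\tilde p=p-\operatorname{Re}(\alpha p_{\rm s})$ satisfy
$$|\alpha|+\sum_{i=1,2}\big(|\tilde v_i|_\sigma+\epsilon^{-1/2}|(\partial_n\tilde p)_i|_\sigma\big)\le C\epsilon^{-2/N}D_\epsilon, \tag{22}$$
with the norms taken over $r<R_0/2$.

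**Step 5: the adjoint in the sector.** The function $\tilde p\in H^1$ is harmonic and vanishes on $\gamma_2$. Kondrat'ev's theorem for the mixed problem [14, Chapter 6] states that, for $r<R_0/4$,
$$\tilde p=\sum_{0<\lambda_j<\sigma+1/2}d_jr^{\lambda_j}\cos\lambda_j\theta+p_{\rm r},$$
$$\sum_{j\le2}\|r^{j-\sigma-3/2}\nabla^jp_{\rm r}\|_{L^2}\le C\big(|(\partial_n\tilde p)_1|_\sigma+\|\tilde p\|_{H^1(r<R_0/2)}\big).$$
On $\gamma_2$, $r^{-\sigma}\partial_np_{\rm r}$ is square integrable by the scaled trace inequality. So is $r^{-\sigma}\partial_n\tilde p$, by (22). The normal derivative of the finite sum is $\sum\pm d_j\lambda_jr^{\lambda_j-1}$, which has this property only if every $d_j$ vanishes. Thus $\tilde p=p_{\rm r}$.

Finally, $s\le\min\{\lambda,\sigma\}$ and $\tau\le C|\log\epsilon|$. Choosing $2/N<\kappa$, we obtain (13) and (14) from (12), (21), (22) and the bound for $p_{\rm r}$. $\square$

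## 3. Finite element error analysis

Let $Y^h$ be the space of continuous piecewise linear functions on a shape-regular, quasi-uniform triangulation of size $h\le1$ that resolves $\Gamma_1$ and $\Gamma_2$. Let $Y^h_{\Gamma_2}$ be the subspace of functions vanishing on $\Gamma_2$. A *discrete state* is a function $y_h\in Y^h$ with
$$a(y_h,w_h)=(f,w_h)+(g_N,w_h)_{\Gamma_1}\qquad\forall w_h\in Y^h_{\Gamma_2}.$$

The scheme of [9] assigns to $u$ the discrete state $y_h(u)$ that equals $Q_hu$ on $\Gamma_2$, where $Q_h$ is the $L^2(\Gamma_2)$ projection onto $Y^h|_{\Gamma_2}$. It then minimizes the cost in (2). Replacing $u$ by $Q_hu$ preserves the state and decreases the penalty. Hence $u_h^\epsilon=y_h^\epsilon|_{\Gamma_2}$, and $y_h^\epsilon$ minimizes $\|y_h-g\|_\epsilon$ over all discrete states.

Let $\mathcal R_h$ be the $b$-orthogonal projection onto $Y^h$. The discrete states form the affine space $\mathcal R_hy_0+Z^h$, where
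$$Z^h=\{z_h\in Y^h:a(z_h,w_h)=0\ \ \forall w_h\in Y^h_{\Gamma_2}\}.$$
Let $I_h$ be a Scott–Zhang operator [19] that preserves zero values on $\Gamma_2$ and on $\Gamma$, and let $L_h$ be nodal interpolation. We use the seminorms
$$K_h(v)=\inf_{\tilde v\in H^1(\Gamma)}\big(\|v-\tilde v\|_{0,\Gamma}+h\|\tilde v\|_{1,\Gamma}\big),\qquad E_h(p)=\sup_{0\ne z_h\in Z^h}\frac{|a(p,z_h)|}{\|z_h\|_{0,\Gamma}}.$$
Note that $K_h(v)\to0$ for $v\in L^2(\Gamma)$, and that $K_h(v)\le Ch^s\|v\|_{s,\Gamma}$ for $0\le s\le1$.

### 3.1. Approximation of the state equation

**Lemma 3.1.** *For $w\in W$,*
$$h^{1/2}\|w-\mathcal R_hw\|_{1,\Omega}+\|w-\mathcal R_hw\|_{0,\Omega}+\|w-\mathcal R_hw\|_{0,\Gamma}+h\|\mathcal R_hw\|_{1,\Gamma}\le Ch\|w\|_W. \tag{23}$$
*For every state $y=y_0+Sv$ there is a discrete state $\tilde y_h$ with*
$$\|y-\tilde y_h\|_{0,\Gamma}\le C\big(K_h(v)+h\|y_0\|_W\big). \tag{24}$$

*Proof.* The $H^1(\Omega)$ estimate follows from Lemma 2.1(iii), and the two $L^2$ estimates follow by duality with (6). For the last term in (23), compare $\mathcal R_hw|_\Gamma$ with a Clément interpolant of $w|_\Gamma$ and use an inverse inequality on $\Gamma$.

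For $v\in L^2(\Gamma)$, define $\Pi_hv\in Y^h$ by
$$b(\Pi_hv,w_h)=(v,\Lambda(w_h|_\Gamma))_\Gamma+(v,w_h)_{\Gamma_2}\qquad\forall w_h\in Y^h.$$
Let $w$ solve (6) with $F=0$. Then
$$(\Pi_hv,\psi)_\Gamma=b(\Pi_hv,\mathcal R_hw)\le C\|v\|_{0,\Gamma}\|\mathcal R_hw\|_{1,\Gamma}\le C\|v\|_{0,\Gamma}\|\psi\|_{0,\Gamma}.$$
So $\Pi_h$ is uniformly bounded in $L^2(\Gamma)$. On $H^1(\Gamma)$ it equals $\mathcal R_hS$. Consequently $\|v-\Pi_hv\|_{0,\Gamma}\le CK_h(v)$. Since $\Pi_hM\subset Z^h$, we may take $\tilde y_h=\mathcal R_hy_0+\Pi_hv$. $\square$

**Lemma 3.2.** *Let $z\in H^1(\Omega)$ satisfy $a(z,w_h)=0$ for all $w_h\in Y^h\cap H_0^1(\Omega)$. Then*
$$\|z\|_*\le C\big(\|z\|_{0,\Gamma}+h^{1/2}\|z\|_{1,\Omega}\big).$$
*If also $z\in Y^h$, then $\|z\|_*+h^{1/2}\|z\|_{1,\Omega}\le C\|z\|_{0,\Gamma}$.*

*Proof.* Choose a linear functional $F$ with $|F(\cdot)|\le\|\cdot\|_*$ and $F(z)=\|z\|_*$. Let $w\in H_0^1(\Omega)$ solve $Aw=F$. For all $\varphi\in H^1(\Omega)$,
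$$a(w,\varphi)=F\big(\varphi-S(\varphi|_\Gamma)\big)\le C\|\varphi\|_{0,\Omega}^{1/2}\|\varphi\|_{1,\Omega}^{1/2},$$
by (5) and Lemma 2.1(ii).

Extend the coefficients to a ball $B\supset\overline\Omega$, with associated form $a_B$, and extend $w$ by zero. Let $w_1\in H_0^1(B)$ solve
$$h^2a_B(w_1,\varphi)+(w_1,\varphi)_B=a_B(w,\varphi)\qquad\forall\varphi\in H_0^1(B).$$
Taking $\varphi=w_1$ gives $h\|w_1\|_{1,B}+\|w_1\|_{0,B}\le Ch^{-1/2}$. Since $A(w-h^2w_1)=w_1$ in $B$, we also have $\|w-h^2w_1\|_{2,B}\le Ch^{-1/2}$. Hence $\|w-I_hw\|_{1,\Omega}\le Ch^{1/2}$. The first claim now follows from
$$F(z)=F(S(z|_\Gamma))+a(w-I_hw,z).$$

If $z\in Y^h$, its energy is at most that of the finite element function with the same boundary values and zero interior nodal values. Thus $\|z\|_{1,\Omega}\le Ch^{-1/2}\|z\|_{0,\Gamma}$. $\square$

**Lemma 3.3.** *For every state $y=y_0+Sv$ and every discrete state $y_h$,*
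$$\|y-y_h\|_{1/2,\Omega}\le C\big(\|y-y_h\|_{0,\Gamma}+K_h(v)+h\|y_0\|_W\big).$$

*Proof.* For $\tilde v\in H^1(\Gamma)$ put $w=y_0+S\tilde v$, and write
$$y-y_h=S(v-\tilde v)+(w-\mathcal R_hw)+(\mathcal R_hw-y_h).$$
Apply Lemma 2.1(ii) to the first term, and Lemma 3.2 with (23) to the other two. Then minimize over $\tilde v$. $\square$

Let $\rho(x)=\operatorname{dist}(x,\Gamma_2)+h$.

**Lemma 3.4.** *Let $p\in W$ vanish on $\Gamma_2$.*

(i) *For $0\le\beta<1/2$,*
$$E_h(p)\le Ch^{\beta-1/2}\big(\|\rho^{-\beta}(p-I_hp)\|_{0,\Omega}+\|\rho^{-\beta}\nabla(p-I_hp)\|_{0,\Omega}\big).$$

(ii) *$E_h(p)\le C\|p\|_W$, and $E_h(p)\to0$ as $h\to0$. Consequently, every weak $L^2(\Gamma)$ limit of functions $z_h\in Z^h$, $h\to0$, belongs to $M$.*

(iii) *If $p$ vanishes in a fixed neighborhood of $\Gamma_2$, then $E_h(p)\le Ch\|p\|_W$.*

*Proof.* Let $z_h\in Z^h$ with $\|z_h\|_{0,\Gamma}=1$. For $0\le\beta\le1$, put $\varphi_h=L_h(\rho^{2\beta}-h^{2\beta})\in Y^h_{\Gamma_2}$. Then
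$$\varphi_h\ge0,\qquad\varphi_h+h^{2\beta}\simeq\rho^{2\beta},\qquad|\nabla\varphi_h|\le C\rho^{2\beta-1}.$$
On each element $T$, interpolation and inverse estimates give
$$\|\varphi_hz_h-L_h(\varphi_hz_h)\|_{1,T}\le Ch|\nabla\varphi_h|\,\|\nabla z_h\|_{0,T}\le C\|\rho^{2\beta-1}z_h\|_{0,T}.$$
We have $a(z_h,L_h(\varphi_hz_h))=0$. Expanding $a(z_h,\varphi_hz_h)$ and using Young's inequality, we get
$$\|\rho^\beta\nabla z_h\|_{0,\Omega}\le C\|\rho^{\beta-1}z_h\|_{0,\Omega}+Ch^\beta\|\nabla z_h\|_{0,\Omega}. \tag{25}$$
By Lemma 3.2, the last term is at most $Ch^{\beta-1/2}$. If $\beta<1/2$, the same lemma gives
$$\|\rho^{\beta-1}z_h\|^2_{0,\Omega}\le C\sum_{j\ge0}(2^jh)^{2\beta-1}\|z_h\|_*^2\le Ch^{2\beta-1}.$$
Since $a(p,z_h)=a(p-I_hp,z_h)$, part (i) follows.

For (ii), take $\beta=0$, and use Lemma 2.1(iii) and the density of $H^2(\Omega)$ in $H^{3/2}(\Omega)$. The assertion about weak limits follows from $(z_h,\Lambda\phi)_\Gamma=a(S\phi,z_h)$ for $\phi\in X$.

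For (iii), we may assume that $h$ is small. Choose a fixed smooth $\chi$, equal to $1$ on $\operatorname{supp}p$ and to $0$ near $\Gamma_2$. Let $\Omega'$ be the union of the elements meeting $\operatorname{supp}\chi$. By (25) with $\beta=1$, $\|z_h\|_{1,\Omega'}\le C$. With $z=p-\mathcal R_hp$, write
$$a(p,z_h)=a(\chi\mathcal R_hp,z_h)+a(z,\chi z_h)+\int_\Omega\mathbf a\nabla\chi\cdot(z\nabla z_h-z_h\nabla z).$$
In the first term we may subtract $L_h(\chi\mathcal R_hp)$, and in the second $L_h(\chi z_h)$. Both terms are then $O(h\|p\|_W)$, because
$$\|\chi w_h-L_h(\chi w_h)\|_{1,\Omega}\le Ch\|w_h\|_{1,\Omega'}\qquad\forall w_h\in Y^h.$$
In the integral, move the derivative off $z$ by integration by parts. The integral is then bounded by $C(\|z\|_{0,\Omega}+\|z\|_{0,\Gamma})$, which is at most $Ch\|p\|_W$ by (23). $\square$

### 3.2. Approximation of the control problem

**Theorem 3.5.** *Let $d=2$ or $3$, $f\in L^2(\Omega)$ and $g_D,g_N\in L^2(\Gamma_1)$. Then*
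$$e(\epsilon,h)\le C\big(h\|y_0\|_W+K_h(v^\epsilon)+\epsilon^{-1/2}E_h(p^\epsilon)\big), \tag{26}$$
*and*
$$\sup_{0<\epsilon\le1}e(\epsilon,h)\to0\quad\text{as }h\to0.$$
*If $g_D\in H^1(\Gamma_1)$, then for each $\epsilon$ there is $s>0$ such that $e(\epsilon,h)=O(h^s)$.*

*Proof.* Let $\tilde y_h$ approximate $y^\epsilon$ as in (24), and put $z_h=\tilde y_h-y_h^\epsilon\in Z^h$. Discrete optimality gives $(y_h^\epsilon-g,z_h)_\epsilon=0$, and (9) gives $(y^\epsilon-g,z_h)_\epsilon=a(p^\epsilon,z_h)$. Therefore
$$\|z_h\|_\epsilon^2=(\tilde y_h-y^\epsilon,z_h)_\epsilon+a(p^\epsilon,z_h)\le\big(\|\tilde y_h-y^\epsilon\|_{0,\Gamma}+\epsilon^{-1/2}E_h(p^\epsilon)\big)\|z_h\|_\epsilon.$$
With Lemma 3.3, this proves (26).

*Uniform convergence.* We have $\sqrt\epsilon K_h(v^\epsilon)\le\|y^\epsilon-g\|_\epsilon+\sqrt\epsilon\|G\|_{0,\Gamma}$. So Lemma 3.3 also gives
$$e(\epsilon,h)\le C\big(\|y^\epsilon-g\|_\epsilon+\|y_h^\epsilon-g\|_\epsilon+\sqrt\epsilon\,(\|G\|_{0,\Gamma}+\|y_0\|_W)\big). \tag{27}$$
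Let $\eta>0$. By Lemma 2.2(ii), there is a state $y$ with $\|y-g_D\|_{0,\Gamma_1}\le\eta$. Use $y$ and its approximation (24) as competitors in the two minimization problems. Then (27) gives $e(\epsilon,h)\le C\eta$ for all $\epsilon\le\epsilon_0(\eta)$ and $h\le h_0(\eta)$.

By (9) and (10), $(v^\epsilon,p^\epsilon)$ depends continuously on $\epsilon$. For $\epsilon\in[\epsilon_0,1]$, these pairs thus form a compact subset of $L^2(\Gamma)\times W$. The seminorms $K_h$ and $E_h$ are uniformly bounded and tend to zero pointwise, hence uniformly on this set. Now (26) applies.

*Algebraic rate.* Here constants may depend on $\epsilon$ and the data. Take $q,\nu$ from Lemma 2.4, put $\vartheta=1/2-1/q$, and let $h\le R\le1$. Since $|\Gamma\cap\Sigma_{2R}|\le CR$, Hölder's inequality gives
$$K_h(v^\epsilon)\le\|(1-\eta_R)v^\epsilon\|_{0,\Gamma}+Ch^{1/2}\|\eta_Rv^\epsilon\|_{1/2,\Gamma}\le C(R^\vartheta+h^{1/2}R^{-\nu}).$$

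Write $p=p^\epsilon$. On element patches that do not meet $\Sigma_R$, use the $H^2$ bound of Lemma 2.4. On the other patches within distance $Ch$ of $\Gamma$, use the $H^1$ stability of $I_h$. Cover the remaining patches by Whitney balls $B$ of radius $r_B$, on which
$$\|\nabla^2p\|_{0,B}\le Cr_B^{-1}\|\nabla p\|_{0,2B}+C\|p\|_{0,2B}.$$
Summation gives
$$\|p-I_hp\|_{1,\Omega}^2\le Ch^2R^{-2\nu}+C\int_{\Omega\cap\Sigma_{CR}}\frac{h^2|\nabla p|^2}{(h+\operatorname{dist}(x,\Gamma))^2}\,dx.$$
Integrating in the transversal direction of each boundary chart, we bound the integral by
$$Ch\|(\nabla p)^*\|^2_{0,\Gamma\cap\Sigma_{C'R}}\le ChR^{2\vartheta}.$$
By Lemma 3.4(i), $E_h(p)\le C(R^\vartheta+h^{1/2}R^{-\nu})$. The choice $R=h^{1/(2\nu+2\vartheta)}$ completes the proof. $\square$

On polygons we obtain the explicit order.

**Theorem 3.6.** *Let $d=2$, $A=-\Delta$, $f\in L^2(\Omega)$, $g_N\in L^2(\Gamma_1)$ and $g_D\in H^1(\Gamma_1)$. Let $0<s\le s_*$, $s<1$ and $\kappa>0$. Then, for all $0<\epsilon\le1/2$ and every admissible choice of $y_0$,*
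$$e(\epsilon,h)\le C\epsilon^{-\kappa}h^s\big(\|y_0\|_W+\epsilon^{-1/2}\|g_D-y_0\|_{1,\Gamma_1}\big). \tag{28}$$
*In particular,*
$$e(\epsilon,h)\le C\epsilon^{-1/2-\kappa}h^s\big(\|f\|_{0,\Omega}+\|g_N\|_{0,\Gamma_1}+\|g_D\|_{1,\Gamma_1}\big).$$

*Proof.* By (12) and (26), we may assume that $h$ is small. Write $v=v^\epsilon$ and $p=p^\epsilon$.

Near each critical point, replace $v$ by $c_0+\eta(r/h)(v-c_0)$, where $\eta$ is smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. This defines a function in $H^1(\Gamma)$. Summing (13) over dyadic $R$, and using $0<s<1$, gives
$$K_h(v)^2\le C\epsilon^{-2\kappa}D_\epsilon^2\Big(h^2+\sum_{R\le2h}R^{2s}+h^2\sum_{R\ge h}R^{2s-2}\Big)\le C\epsilon^{-2\kappa}D_\epsilon^2h^{2s}.$$

Choose a fixed smooth $\chi$, equal to $1$ near $\Gamma_2$, whose support meets $\Gamma_1$ only within distance $R_1/2$ of the junctions. By Lemma 3.4(iii) and (12),
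$$E_h((1-\chi)p)\le Ch\sqrt\epsilon\,D_\epsilon.$$

We apply Lemma 3.4(i) to $\chi p$, with $\beta\in[0,1/2)$ chosen so that $\beta>s-1/2$. Put $D'=\epsilon^{1/2-\kappa}D_\epsilon$. On elements within distance $Ch$ of a critical point we have $\rho\simeq h$, and $I_h$ reproduces $\ell$. By $H^1$ stability and (14), these elements contribute at most $CD'h^s$ to $E_h(\chi p)$.

Next consider a small annulus $\mathcal A_R$ with $R\ge h$. Within distance $cR$ of $\Gamma_2$, odd reflection and (14) give $|\nabla^2p|\le CD'R^{s-3/2}$. Moreover $\|\rho^{-\beta}\|_{0,\Omega\cap\mathcal A_R}\le CR^{1-\beta}$, because $\beta<1/2$. On the rest of the annulus, $\rho\ge cR$. Hence
$$\|\rho^{-\beta}\nabla^2p\|_{0,\Omega\cap\mathcal A_R}\le CD'R^{s-1/2-\beta}.$$
Outside fixed small discs about the critical points, reflection, interior estimates and (14) give $\|\rho^{-\beta}\nabla^2(\chi p)\|_{L^2}\le CD'$. The remaining elements therefore contribute at most
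$$CD'h^{\beta+1/2}\Big(1+\sum_{R\ge h}R^{s-1/2-\beta}\Big)\le CD'h^s.$$
Thus $E_h(p)\le CD'h^s$, and (26) yields (28). The last assertion follows from the standard choice of $y_0$. $\square$

For constrained controls, condition (11) can replace convexity of $\Omega$ and $H^2$ regularity.

**Proposition 3.7.** *Assume (11), and restrict $u$ in both problems to a nonempty closed convex set $U_{ad}\subset L^2(\Gamma_2)$. Then $e(\epsilon,h)\to0$ as $h\to0$ for each fixed $\epsilon$.*

*Proof.* Let $z_h\in Z^h$. Comparing energies as in Lemma 3.2 gives $\|z_h\|_{1,\Omega}\le Ch^{-1/2}\|z_h\|_{0,\Gamma_2}$. For $\psi,\phi$ as in (11) and $p=S\phi$,
$$(\psi,z_h)_{\Gamma_1}=a(p-I_hp,z_h)-(\partial_np,z_h)_{\Gamma_2}\le C\|\psi\|_{0,\Gamma_1}\|z_h\|_{0,\Gamma_2}.$$
Apply this to $z_h=y_h(u^\epsilon)-\tilde y_h$, where $\tilde y_h$ approximates $y^\epsilon$ as in (24). It follows that $y_h(u^\epsilon)\to y^\epsilon$ in $L^2(\Gamma)$.

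Let $t_h$ equal $y_h^\epsilon$ on $\Gamma_1$ and $u_h^\epsilon$ on $\Gamma_2$. By optimality, $\limsup\|t_h-g\|_\epsilon\le\|y^\epsilon-g\|_\epsilon$. Since $u_h^\epsilon-Q_hu_h^\epsilon\rightharpoonup0$, Lemma 3.4(ii) shows that every weak limit of $t_h$ is the trace of a state with control in $U_{ad}$. By uniqueness of the minimizer, this limit is $y^\epsilon|_\Gamma$. The norms converge as well, so the convergence is strong. Lemma 3.3 completes the proof. $\square$

## 4. Application to the Cauchy problem

Suppose now that (1) has a solution $y^\dagger$, that is, a state with $y^\dagger=g_D$ on $\Gamma_1$. It is unique by Lemma 2.2(ii). Put $u^\dagger=y^\dagger|_{\Gamma_2}$. In this section, $y^\epsilon$, $y_h^\epsilon$ and $e(\epsilon,h)$ refer to perturbed data satisfying
$$\|f-f^\delta\|_{0,\Omega}+\|g_D-g_D^\delta\|_{0,\Gamma_1}+\|g_N-g_N^\delta\|_{0,\Gamma_1}\le\delta.$$

**Theorem 4.1.** *Let $d=2$, $A=-\Delta$, $y^\dagger\in W$ and $0<s<\min\{1,s_*\}$. Then*
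$$\sup_{0<\epsilon\le1/2}e(\epsilon,h)\le C\big(h^s\|y^\dagger\|_W+\delta\big).$$

*Proof.* Both solutions depend linearly on the data, so we may treat the perturbation separately. For it, apply (27) with the standard $y_0$, and use $y_0$ and $\mathcal R_hy_0$ as competitors. Its contribution is at most $C\delta$.

For the exact data, choose $y_0=y^\dagger$, so that $D_\epsilon=\|y^\dagger\|_W$. If $\epsilon\ge h^2$, apply (28) with an exponent $s'\in(s,\min\{1,s_*\})$ and $\kappa=(s'-s)/2$. If $\epsilon\le h^2$, use $y^\dagger$ and $\mathcal R_hy^\dagger$ as competitors. Then (23) and (27) give
$$e(\epsilon,h)\le C(\sqrt\epsilon+h)\|y^\dagger\|_W\le Ch\|y^\dagger\|_W.\qquad\square$$

The next result gives an explicit sufficient condition for the parameter choice mentioned in [9, Remark 1]. It holds for general $A$ and $d=2,3$.

**Theorem 4.2.** *Let $\eta=\delta+h+K_h(y^\dagger|_\Gamma)$. If $\epsilon\to0$ and $\eta/\sqrt\epsilon\to0$, then $u_h^\epsilon\to u^\dagger$ in $L^2(\Gamma_2)$ and $y_h^\epsilon\to y^\dagger$ in $H^{1/2}(\Omega)$.*

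*Proof.* Constants may depend on the exact data. Let $w$ be the standard $y_0$ for the perturbation, so that $\|w\|_W\le C\delta$. Add $\mathcal R_hw$ to the approximation (24) of $y^\dagger$. This gives a discrete state $\tilde y_h$ for the perturbed data with $\|\tilde y_h-y^\dagger\|_{0,\Gamma}\le C\eta$. By optimality,
$$\big(\|y_h^\epsilon-g_D^\delta\|_{0,\Gamma_1}^2+\epsilon\|u_h^\epsilon\|_{0,\Gamma_2}^2\big)^{1/2}\le\sqrt\epsilon\,\|u^\dagger\|_{0,\Gamma_2}+C\eta.$$
Hence $y_h^\epsilon\to g_D$ in $L^2(\Gamma_1)$, and $\limsup\|u_h^\epsilon\|_{0,\Gamma_2}\le\|u^\dagger\|_{0,\Gamma_2}$.

Every weak $L^2(\Gamma)$ limit of $y_h^\epsilon-\tilde y_h\in Z^h$ lies in $M$ and vanishes on $\Gamma_1$. It is zero by Lemma 2.2(ii). Thus $u_h^\epsilon\rightharpoonup u^\dagger$, and the norm bound makes the convergence strong. Finally, apply Lemma 3.3 to $y^\dagger$ and $y_h^\epsilon-\mathcal R_hw$. $\square$

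## 5. Lower bounds and examples

In this section $d=2$ and $A=-\Delta$.

**Theorem 5.1.** *Let $s_*<1$, and fix $0<\epsilon\le1/2$. For all $(f,g_D,g_N)$ outside a proper closed subspace of $L^2(\Omega)\times H^1(\Gamma_1)\times L^2(\Gamma_1)$, and all sufficiently small $h$,*
$$ch^{s_*}\le\|u^\epsilon-u_h^\epsilon\|_{0,\Gamma_2}\le Ch^{s_*}.$$
*Here $c,C>0$ depend on $\epsilon$ and the data. If $\Gamma_1$ is a single arc, these bounds hold for the exact Cauchy data of some harmonic polynomial.*

*Proof.* The upper bound is Theorem 3.6. For the lower bound, take the standard $y_0$ and a critical point at which the minimum in (4) is attained. Let $(0,h_1)$, with $h_1\simeq h$, be an adjacent mesh edge in $\Gamma_2$. On this edge $u_h^\epsilon$ is affine.

*The point is a junction.* Then $s_*=\lambda<1$. By (22) and $y_0|_\Gamma\in H^1(\Gamma)$, the control $u^\epsilon$ differs from a constant plus $\operatorname{Re}(\alpha r^{\mu_0})$ by $O(h^\sigma)$ in $L^2(0,h_1)$, where $\sigma>\lambda$. By scaling, the distance of $\operatorname{Re}(\alpha r^{\mu_0})$ from the space $\mathbb P_1$ of affine functions is at least
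$$|\alpha|\,h_1^\lambda\min_{\vartheta\in[0,2\pi]}\operatorname{dist}_{L^2(0,1)}\big(\operatorname{Re}(e^{i\vartheta}r^{\mu_0}),\mathbb P_1\big).$$
The minimum is positive because $\tau>0$. So the lower bound holds whenever $\alpha\ne0$.

The coefficient $\alpha$ is a bounded real-linear function of the data. To see that it is not identically zero, take $f=g_N=0$ and $g_D\in C_c^\infty(\gamma_1\cap\{0<r<R_0/2\})$. By (18),
$$\alpha=-2\,\frac{c_-\hat g_D+c_-F_2-F_1}{\Theta'}\bigg|_{\zeta=\lambda+i\tau}.$$
At this point $c_-\ne0$ and $|F_1|+|F_2|\le C\|g_D\|_{0,\Gamma_1}$. However, $\hat g_D(\lambda+i\tau)$ is not bounded by a multiple of $\|g_D\|_{0,\Gamma_1}$, since $r^{-\lambda-1/2}$ is not square integrable near $0$. Hence $\alpha\neq0$ for some $g_D$.

*The point is a control corner.* By (9) and (15), on the side $\theta=0$,
$$u^\epsilon=-\frac{\pi b_1}{\omega\epsilon}\,r^{\pi/\omega-1}+O(r^{2\pi/\omega-1}).$$
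Here $0<|\pi/\omega-1|<1/2$, so the leading term is not affine. The same scaling gives the lower bound whenever $b_1\ne0$.

The coefficient $b_1$ is a bounded linear functional of $\phi^\epsilon\in X$. By the maximum principle, this functional is positive on nonzero nonnegative elements of $X$. For $f=g_D=0$, the right side of (10) is $(g_N,\psi)_{\Gamma_1}$. Such functionals are dense in $X^*$, so the corresponding $\phi^\epsilon$ are dense in $X$. Thus $b_1\neq0$ for some $g_N$.

In both cases the coefficient is nonzero for some data with $f=0$. If $\Gamma_1$ is an arc, complex polynomials are dense in $C(\Gamma_1)$ by Walsh's theorem. Applying this to $\partial_{x_1}y-i\partial_{x_2}y$ and adjusting a constant, we see that the Cauchy data of harmonic polynomials are dense in $H^1(\Gamma_1)\times L^2(\Gamma_1)$. This proves the last assertion. $\square$

**Example 5.2.** Let $\Omega=(0,1)^2$ and $\Gamma_2=\{0\}\times[0,1]$, as in the experiments of [9]. Then $s_*=1$. For both test solutions used there, with exact data, Theorem 4.1 gives $e(\epsilon,h)\le C_sh^s$ for every $s<1$, uniformly in $0<\epsilon\le1/2$.

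**Example 5.3.** On the same square, let $\Gamma_2=\{0\}\times[\frac14,\frac34]$. The junctions are flat, so $s_*=1/2$. The function $r^{1/2}\cos(\theta/2)$ satisfies the homogeneous mixed conditions near a junction, but its flux on $\Gamma_2$ is not in $L^2$. Cutting it off and removing the resulting source by a function in $W\cap H_0^1(\Omega)$ shows that (11) fails. Nevertheless the scheme converges, and for $\epsilon\le1/2$ and the generic data of Theorem 5.1 its order is exactly $1/2$.

**Example 5.4.** If there is a junction, no rate holds for all $g_D\in L^2(\Gamma_1)$. Some additional assumption on $g_D$ is therefore necessary for the rates in Theorems 3.5 and 3.6.

To see this, fix $\epsilon$ and take $f=g_N=0$. In the sector at a junction, let
$$U=\operatorname{Re}\big(1+r^\lambda e^{i\lambda\theta}\big)^{-j}\quad\text{with }j\lambda>1,\qquad U_n(x)=n^{1/2}\chi(r)U(nx),$$
where $\chi$ is the cutoff from the proof of Theorem 2.5. Then $U_n\in H^1(\Omega)$, $\partial_nU_n=0$ on $\Gamma_1$, and $\Delta U_n\to0$ in $L^2(\Omega)$. Correcting $U_n$ by a solution of (6), we obtain traces in $M$ that tend weakly to zero and have $L^2(\Gamma_1)$ norms bounded below.

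Hence the restriction $M\to L^2(\Gamma_1)$ is not compact. Neither is its adjoint with respect to $(\cdot,\cdot)_\epsilon$, which is the map $g_D\mapsto y^\epsilon|_\Gamma$. The discrete solution maps have finite rank, so the error operators have norms bounded below. By the uniform boundedness principle, for every positive function $\eta(h)\to0$ there is $g_D\in L^2(\Gamma_1)$ with
$$\limsup_{h\to0}\frac{e(\epsilon,h)}{\eta(h)}=\infty.$$

## REFERENCES

[1] G. Alessandrini, L. Rondi, E. Rosset and S. Vessella, The stability for the Cauchy problem for elliptic equations, *Inverse Problems*, 25 (2009), 123004.

[2] T. Apel, M. Mateos, J. Pfefferer and A. Rösch, Error estimates for Dirichlet control problems in polygonal domains, arXiv:1704.08843.

[3] F. Ben Belgacem, V. Girault and F. Jelassi, Full discretization of Cauchy's problem by Lavrentiev–finite element method, *SIAM J. Numer. Anal.*, 60 (2022).

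[4] M. Berggren, Approximations of very weak solutions to boundary-value problems, *SIAM J. Numer. Anal.*, 42 (2004), 860–877.

[5] L. Bourgeois and L. Chesnel, On quasi-reversibility solutions to the Cauchy problem for the Laplace equation: regularity and error estimates, *ESAIM Math. Model. Numer. Anal.*, 54 (2020), 493–529.

[6] E. Burman, M. Nechita and L. Oksanen, Optimal approximation of unique continuation, arXiv:2311.07440.

[7] E. Casas and J.-P. Raymond, Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations, *SIAM J. Control Optim.*, 45 (2006), 1586–1611.

[8] A. Chakib and A. Nachaoui, Convergence analysis for finite element approximation to an inverse Cauchy problem, *Inverse Problems*, 22 (2006), 1191–1206.

[9] L. Chang, W. Gong, G. Sun and N. Yan, PDE-constrained optimal control approach for the approximation of an inverse Cauchy problem, *Inverse Probl. Imaging*, 9 (2015), 791–814.

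[10] W. Han, J. Huang, K. Kazmi and Y. Chen, A numerical method for a Cauchy problem for elliptic partial differential equations, *Inverse Problems*, 23 (2007), 2401–2415.

[11] S. I. Kabanikhin and A. L. Karchevsky, Optimizational method for solving the Cauchy problem for an elliptic equation, *J. Inverse Ill-Posed Probl.*, 3 (1995), 21–46.

[12] C. E. Kenig, F. Lin and Z. Shen, Convergence rates in $L^2$ for elliptic homogenization problems, *Arch. Ration. Mech. Anal.*, 203 (2012), 1009–1036; arXiv:1103.0023.

[13] C. E. Kenig and Z. Shen, Homogenization of elliptic boundary value problems in Lipschitz domains, *Math. Ann.*, 350 (2011), 867–917; arXiv:0908.2135.

[14] V. A. Kozlov, V. G. Maz'ya and J. Rossmann, *Elliptic Boundary Value Problems in Domains with Point Singularities*, American Mathematical Society, Providence, 1997.

[15] W. McLean, *Strongly Elliptic Systems and Boundary Integral Equations*, Cambridge University Press, Cambridge, 2000.

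[16] H. Monsuur and R. Stevenson, Ultra-weak least squares discretizations for unique continuation and Cauchy problems, arXiv:2407.04571.

[17] J. A. Nitsche and A. H. Schatz, Interior estimates for Ritz–Galerkin methods, *Math. Comp.*, 28 (1974), 937–958.

[18] J. Pfefferer and B. Vexler, Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains, arXiv:2401.02399.

[19] L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, *Math. Comp.*, 54 (1990), 483–493.

[20] I. Ya. Shneiberg, Spectral properties of linear operators in interpolation families of Banach spaces, *Mat. Issled.*, 9 (1974), 214–229.
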